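# Facets for Delay Management in Public Transportation, and the Single-Delay Convex Hull on Out-Trees and Two Classes of Balanced Networks

Claude

*Autonomous unpublished manuscript*

The Delay Management Problem asks which connections of a public transportation network should be kept when a vehicle is late. Dal Sasso, De Giovanni and Labbé proved that their cover cuts define facets of the relaxation given by one constraint of the model. We study the convex hull of the whole model. For every instance, we determine which cover cuts are facets and strengthen the others into facets. For a single initial delay, we prove that cover cuts and variable bounds describe the hull completely in three cases: the delay spreads on an out-tree; slack times are balanced and at most two paths lead from the delayed node to any node; slack times are balanced and each passenger uses at most one connection arc, or two consecutive ones. Here "balanced" means that all paths from the delayed node to the same node have equal total slack. In these cases one shortest path computation separates the cuts, whereas separation is NP-hard in general. For any number of initial delays, we give a polynomial-size extended formulation of the hull on out-forests.

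*Key words:* Delay Management; Mixed Integer Linear Programming; Convex Hull; Facets; Separation

## Introduction

Many journeys by public transport involve a change of vehicle. When a feeder vehicle is late, holding the next one protects the passengers who change, but it passes the delay on to other people and to later connections. The decisions taken at different stations therefore interact, and they have to be optimized together.

We consider the *Delay Management Problem (DMP)* in the form introduced by Schöbel (2001). Initial delays are known, routes are fixed, capacities are ignored, and a missed connection costs a passenger one period of the timetable. The goal is to minimize the total delay of the passengers at their destinations.

Heilporn et al. (2008) gave two mixed integer linear programming models for a single initial delay. De Giovanni et al. (2014) viewed each constraint of the second model as a mixed 0-1 knapsack set (Marchand and Wolsey 1999) and derived cover cuts from it. The work closest to ours is Dal Sasso et al. (2019), who tightened the models and obtained stronger cover cuts. Their main result, Proposition 4 in their paper, is that each such cut defines a facet of the convex hull of its own knapsack set. It does not tell whether the cut is a facet for DMP itself, or which inequalities are still missing. They also ask for separation procedures that do not enumerate paths, and for cuts that deal with several initial delays.

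Among the algorithmic studies, Gatto et al. (2004) work with a closely related model. For one delayed train, they reduce it to minimum cut problems when the network is a tree or passengers transfer at most twice. They also solve the case of a single line by dynamic programming. Schöbel (2007) gives a linear time algorithm under the never-meet property, which roughly says that delays spread along disjoint trees. Gatto et al. (2005) show that rather restricted versions are NP-hard. Thus the tractability of tree networks and of short passenger routes is not new. Our concern is the linear inequalities behind it.

The aim of this paper is to pass from one constraint to the whole model, and from single facets to complete descriptions. Section 1 recalls the model and the cover cuts. In Section 2 we characterize, for every instance, the cover cuts that define facets of the whole convex hull, and we strengthen the others into facets. Section 3 contains the main result: under explicit conditions on the paths that carry the largest delays, cover cuts and bounds describe the hull if and only if no passenger can complete the planned route with two different positive delays. For a single initial delay this covers out-trees and two classes of networks with balanced slack times. One class corresponds to the two-transfer case of Gatto et al. (2004). In the other, delays may meet and passengers may transfer any number of times; we know of no earlier counterpart. Section 4 gives an exact separation procedure for these cases and shows that separation is NP-hard in general. Section 5 treats several initial delays on restricted networks, and Section 6 concludes.

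## 1. Basic formulation and valid inequalities

The network is an acyclic Arr-Arr graph $(K,A^R\cup A^C)$. Nodes are arrivals of vehicles, $A^R$ contains the direct-ride arcs, and $A^C$ contains the connection arcs. At most one direct-ride arc enters each node, and at most one leaves it. A time $s_{ij}\ge0$, the slack, can be recovered on arc $(i,j)$. Node $k$ has initial delay $D_k\ge0$. In the *single delay* case, $D_1=D$ and $D_k=0$ for $k\ne1$.

Paths are directed and may consist of one node. A path $p$ has first node $a_p$, last node $v_p$, arc set $A_p$ and connection arc set $A_p^C$. The passenger paths form a set $P$, path $q\in P$ carries $c_q$ passengers, and $T$ is the period. In logical form, the model is

$$
\begin{aligned}
\min\ &\sum_{q\in P}c_q[(1-z_q)T+u_q]\\
\text{s.t. }\ & d_k\ge D_k&&\forall k\in K\\
&d_j\ge d_i-s_{ij}&&\text{if }(i,j)\in A^R,\text{ or }(i,j)\in A_q^C\text{ and }z_q=1\\
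&u_q\ge d_{v_q}&&\text{if }z_q=1\\
&z\in\{0,1\}^P,\ u\in\mathbb R_+^P .
\end{aligned}
$$

For a single delay, models MILP1 and MILP1′ in Dal Sasso et al. (2019) are big-$M$ versions of it. A connection arc used by no passenger imposes no constraint, so we assume that there is no such arc.

Let $\delta_p=D_{a_p}-\sum_{(i,j)\in A_p}s_{ij}$. A set $S\subseteq P$ *covers* $p$ if every connection arc of $p$ lies on a member of $S$. When $z$ is the incidence vector of $S$, the smallest feasible node delays are

$$d_k(S)=\max\big(\{0\}\cup\{\delta_p: v_p=k,\ S\text{ covers }p\}\big).$$

Hence the projection of the feasible set on the variables $(z,u)$ is

$$X=\{(z,u)\in\{0,1\}^P\times\mathbb R^P:\ u_q\ge z_q\,d_{v_q}(\{w:z_w=1\})\ \ \forall q\in P\}.$$

Its convex hull is a full-dimensional polyhedron with recession cone $\{0\}\times\mathbb R_+^P$. We use the notation

$$M_k=d_k(P),\qquad f_q(W)=d_{v_q}(W\cup\{q\}),\qquad x_w=1-z_w,\qquad x(W)=\sum_{w\in W}x_w .$$

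The function $f_q$, defined on the subsets of $P\setminus\{q\}$, is nondecreasing.

Let $Q$ be the set defined by the bounds

$$0\le z_q\le1,\quad u_q\ge0\qquad\forall q\in P\tag{1}$$

and by the *cover cuts*

$$u_q\ge\delta\,\big(z_q-x(W)\big)\qquad\forall q\in P,\ W\subseteq P\setminus\{q\},\ 0<\delta\le f_q(W).\tag{2}$$

At a point of $X$, the term $z_q-x(W)$ equals 1 if $z_w=1$ for all $w\in W\cup\{q\}$, and is nonpositive otherwise. Thus $\operatorname{conv}(X)\subseteq Q$. Given (1), only the cuts with $\delta=f_q(W)$ are needed, so $Q$ is a polyhedron.

For a single delay, a constraint of model MILP2′ of Dal Sasso et al. (2019) is specified by $q\in P$, a path $p$ from node 1 to $v_q$, and one passenger path through each connection arc of $p$. Let $W$ be the set of chosen passenger paths other than $q$, and let $Y\subseteq\{0,1\}^{W\cup\{q\}}\times\mathbb R_+$ be the set defined by this constraint alone.

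**PROPOSITION 1 (Dal Sasso et al. 2019).** *If $\delta_p>0$, inequality (2) with $\delta=\delta_p$ defines a facet of $\operatorname{conv}(Y)$.*

This is their inequality (34). They write it with slacks truncated at the largest delay of the tail node, but a path containing a truncated arc carries no positive delay, so the cut is the same. Conversely, given $q$ and $W$, take a path $p$ attaining $f_q(W)$, without connection arcs if possible, and choose the passenger paths in $W\cup\{q\}$. The resulting cut and (1) imply (2). Hence, for a single delay, their cuts and the bounds define exactly $Q$.

## 2. Strengthened valid inequalities

A cover cut need not define a facet of $\operatorname{conv}(X)$. Take direct-ride arcs $(1,2),(3,4)$ and connection arcs $(1,3),(2,4)$, with $D=2$, $s_{13}=1$ and no other slack. Let the passenger paths be $q=1\text{-}3\text{-}4$ and $w=2\text{-}4$. Proposition 1 gives $u_q\ge2z_q-2x_w$. However, dropping $w$ reduces the delay of $q$ only from 2 to 1, so $u_q\ge2z_q-x_w$ is valid.

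We generalize this by sequential lifting (Padberg 1975). Fix $q$ and an ordered set $W=\{w_1,\dots,w_n\}\subseteq P\setminus\{q\}$ with $f_q(W)>0$. For $t=1,\dots,n$, define

$$\gamma_{w_t}=\max_{R\subseteq\{w_1,\dots,w_{t-1}\}}\Big\{f_q(W)-f_q\big(W\setminus(R\cup\{w_t\})\big)-\sum_{w\in R}\gamma_w\Big\}.\tag{3}$$

This uses $2^{|W|}$ values of $f_q$. For the cuts of Proposition 1 we have $|W|\le|A_p^C|$.

**PROPOSITION 2.** *For every instance, the inequality*

$$u_q\ge f_q(W)\,z_q-\sum_{w\in W}\gamma_wx_w\tag{4}$$

*defines a facet of $\operatorname{conv}(X)$. Together with (1), it implies all cover cuts with the same $q$ and $W$.*

*Proof.* Taking $R=\emptyset$ in (3) shows that $\gamma\ge0$, and then (3) gives $\gamma_w\le f_q(W)$. The second assertion follows.

Consider a point of $X$. If $z_q=0$, the right-hand side of (4) is nonpositive. If $z_q=1$, let $R'=\{w\in W:z_w=0\}$, so that $u_q\ge f_q(W\setminus R')$. This is (4) if $R'=\emptyset$. Otherwise (4) follows from (3), applied to the last element $w_t$ of $R'$ and to $R=R'\setminus\{w_t\}$. Hence (4) is valid.

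Let $R_t$ attain the maximum in (3). For each of the following sets $S$, we obtain a point of $X$ that is tight for (4) by taking the incidence vector of $S$ and the smallest feasible $u$:

- $S=W$;
- $S=W\cup\{r\}$, for any $r\in P\setminus W$, including $r=q$;
- $S=(W\cup\{q\})\setminus(R_t\cup\{w_t\})$, for $t=1,\dots,n$.

Let $b\cdot z+g\cdot u=b_0$ hold at all tight points. By subtracting a multiple of the equation of (4), we may assume $g_q=0$. Increasing $u_r$ for $r\ne q$ preserves tightness, so $g=0$. The first two kinds of points give $b_r=0$ for $r\notin W$. The third kind gives $b_{w_t}+\sum_{w\in R_t}b_w=0$, and so $b_{w_t}=0$ by induction on $t$. Then $b_0=0$ as well. Thus the equation of the face is unique up to a multiple. ∎

We can now decide when a cover cut needs no strengthening. The criterion is in the spirit of those for set covering polytopes (Balas and Ng 1989).

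**PROPOSITION 3.** *For every instance, a cover cut (2) defines a facet of $\operatorname{conv}(X)$ if and only if $\delta=f_q(W)$ and $f_q(W\setminus\{w\})=0$ for all $w\in W$.*

*Proof.* Under these conditions (3) gives $\gamma_w=\delta$ for all $w\in W$, and Proposition 2 applies.

Conversely, a point of $X$ that is tight for (2) is of one of two types. Either $z=1$ on $W\cup\{q\}$ and $u_q=\delta$, or exactly one of these variables is 0 and $u_q=0$. If $\delta<f_q(W)$, the first type is impossible, and the face lies in the hyperplane $u_q=0$. If $f_q(W\setminus\{w\})>0$, no tight point has $z_w=0$, and the face lies in the hyperplane $z_w=1$. In both cases it is not a facet. ∎

## 3. Complete linear descriptions

### 3.1. Critical paths

The *critical graph* $H$ consists of the nodes $k$ with $M_k>0$ and the arcs $(i,j)$ with $M_j=M_i-s_{ij}>0$. Its *roots* are the nodes with $D_k=M_k>0$. A *critical path* is a path of $H$ that starts at a root. We have $M_k\ge D_k$ at every node and $M_j\ge M_i-s_{ij}$ on every arc. Adding these inequalities along $p$ shows that $p$ is critical if and only if $\delta_p=M_{v_p}>0$. In particular, a critical path ends at every node of $H$.

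The *span* $\bar w$ of $w\in P$ is the shortest subpath of $w$ that contains all connection arcs of $w$ lying in $H$ and, if $M_{v_w}>0$, the node $v_w$. It is empty if there is nothing to contain. A set of passenger paths covers a critical path exactly when their spans do.

We consider the following conditions.

- **(A)** $f_q(W)\in\{0,M_{v_q}\}$ for all $q$ and $W$.
- **(B)** Every span is contained in $H$.
- **(C1)** If a connection arc $(i,j)$ precedes a connection arc $(k,l)$ on a span, then every critical path ending at $k$ contains $i$ or $j$.
- **(C2)** At most two critical paths end at any node.

Assume (B) and fix $x\in[0,1]^P$. The *cost* of a critical path is the minimum of $x(W)$ over the sets $W$ covering it. For a node $k$ of $H$, let $\pi_k$ be the least cost of a critical path ending at $k$, and let $y_k=\max\{0,1-\pi_k\}$.

We will write a fractional point as an average of integer points indexed by $\rho\in[0,1)$. A set $\Omega_k\subseteq[0,1)$ will contain the values of $\rho$ for which $k$ receives its largest delay. All subsets of $[0,1)$ below are finite unions of half-open intervals, and $|\cdot|$ denotes their length. Given the sets $\Omega_k$, put

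$$I_w=\bigcup_{(i,j)\in A^C_{\bar w}}(\Omega_i\setminus\Omega_j),\qquad U_w=\bigcup_{k\in\bar w}\Omega_k .$$

The next two lemmas are proved in Appendix A.

**LEMMA 1.** *Assume (B) and one of (C1), (C2). There are sets $\Omega_k$, for the nodes $k$ of $H$, such that:*

*(i) $\Omega_k=[0,1)$ at every root, and $\Omega_i\subseteq\Omega_j$ for every direct-ride arc $(i,j)$ of $H$;*

*(ii) $|I_w|\le x_w$ for every $w$;*

*(iii) $|U_w|\le\max_{k\in\bar w}y_k$ for every nonempty span $\bar w$.*

*Under (C1), one can take $\Omega_k=[0,y_k)$.*

**LEMMA 2.** *For the sets of Lemma 1, let $J_w\supseteq I_w$ for all $w$, and let $S_\rho=\{w:\rho\notin J_w\}$. If $S_\rho$ covers a critical path ending at $k$, then $\rho\in\Omega_k$.*

The choice $\Omega_k=[0,y_k)$ is the usual threshold rounding for minimum cuts (see Bertsimas et al. 1999). Under (C2) it can violate (ii), and we rearrange the intervals at the nodes where two critical paths meet.

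### 3.2. The convex hull

**PROPOSITION 4.** *Assume (B) and one of (C1), (C2). Then $\operatorname{conv}(X)=Q$ if and only if (A) holds. In that case, the facets not given by bounds are exactly those defined by*

$$u_q\ge M_{v_q}\big(z_q-x(W)\big),$$

*where $q\in P$ and $W$ is inclusion-minimal with $f_q(W)>0$. Condition (A) is necessary for $\operatorname{conv}(X)=Q$ on every instance.*

*Proof. Sufficiency.* Let $(z,u)\in Q$, and apply Lemma 1 with $x_w=1-z_w$. Since $I_w\subseteq U_w$ and $|I_w|\le x_w$, we can choose $J_w\subseteq[0,1)$ of length $x_w$ such that

$$I_w\subseteq J_w\subseteq U_w\ \text{ if }|U_w|\ge x_w,\qquad U_w\subseteq J_w\ \text{ otherwise}.$$

In both cases $I_w\subseteq J_w$ and $|U_w\setminus J_w|=\max\{0,|U_w|-x_w\}$.

Let $z^\rho$ be the incidence vector of $S_\rho$, and let $u_q^\rho=z_q^\rho\,d_{v_q}(S_\rho)$. There are finitely many distinct points $(z^\rho,u^\rho)$, all in $X$. Since $|J_w|=1-z_w$, their average over $\rho\in[0,1)$ is a point $(z,\bar u)\in\operatorname{conv}(X)$. It suffices to prove $\bar u\le u$.

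Fix $q$ with $\bar u_q>0$. Whenever $u_q^\rho>0$, we have $q\in S_\rho$, and (A) gives $u_q^\rho=M_{v_q}$. Thus $S_\rho$ covers a critical path ending at $v_q$, which is the last node of $\bar q$. By Lemma 2, $\rho\in U_q\setminus J_q$. Let $k$ maximize $y_k$ on $\bar q$. By Lemma 1(iii),

$$0<\bar u_q\le M_{v_q}(y_k-x_q)=M_{v_q}(z_q-\pi_k).$$

Let $W$ cover a critical path ending at $k$, with $x(W)=\pi_k$. By (B), continuing this path along $\bar q$ gives a critical path to $v_q$, which is covered by $W\cup\{q\}$. Hence $f_q(W\setminus\{q\})=M_{v_q}$, and (2) yields

$$u_q\ge M_{v_q}\big(z_q-x(W\setminus\{q\})\big)\ge M_{v_q}(z_q-\pi_k)\ge\bar u_q .$$

So $\operatorname{conv}(X)=Q$, and the list of facets follows from Proposition 3.

*Necessity.* Suppose that $0<f_q(W)<M_{v_q}=f_q(P\setminus\{q\})$. Adding paths to $W$ one at a time, we may assume that some $w\notin W\cup\{q\}$ satisfies

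$$0<a:=f_q(W)<b:=f_q(W\cup\{w\}).$$

Set $z=1$ on $W\cup\{q\}$, $z_w=1/2$, and $z=0$ elsewhere. Set $u_q=\max\{a,b/2\}$ and $u_r=M_{v_r}$ for $r\ne q$.

The cuts for $r\ne q$ clearly hold. The right-hand side of a cut for $q$ with set $W'$ is at most $a$ if $W'\subseteq W$, at most $b/2$ if $w\in W'\subseteq W\cup\{w\}$, and nonpositive otherwise. So the point lies in $Q$. However, every point of $\operatorname{conv}(X)$ with this $z$ has $u_q\ge(a+b)/2>\max\{a,b/2\}$. ∎

For a single delay, call the slacks *balanced* if all paths from node 1 to the same node have the same total slack. This holds when there is no slack. More generally, it holds when every slack is the same fraction of the scheduled duration of its arc.

**COROLLARY 1.** *For a single initial delay, $\operatorname{conv}(X)=Q$ in each of the following cases:*

*(a) at most one path leads from node 1 to any node (slacks and passenger paths are arbitrary);*

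*(b) the slacks are balanced and at most two paths lead from node 1 to any node (passenger paths are arbitrary);*

*(c) the slacks are balanced and every passenger path has at most one connection arc, or exactly two that are consecutive arcs of the path (the graph is arbitrary).*

*Proof.* The slacks are balanced in all three cases, which gives (A). Let $L_k$ be the total slack from node 1 to a reachable node $k$. Then $L$ is nondecreasing along arcs, and $H$ is induced by the reachable nodes with $L_k<D$. Both ends of a nonempty span lie in $H$, so the whole span does, and (B) holds. Cases (a) and (b) satisfy (C2). In case (c), condition (C1) holds because $k=j$. ∎

The simplest instance of (a) already strengthens Proposition 1. The binary variables of $Y$ form a minimal cover with excess $\delta_p$ (Dal Sasso et al. 2019, Lemma 2 and its proof), so $Y$ is defined by $u_q\ge\delta_pz_q\prod_{w\in W}z_w$. Consider a network consisting of one path without slack and with initial delay $\delta_p$. It has one connection arc for each $w\in W$, followed by a direct-ride arc $q$, and each arc is a passenger path. Projecting its set $X$ on $(z,u_q)$ gives $Y$. Therefore the cut of Proposition 1 and the bounds describe all of $\operatorname{conv}(Y)$.

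### 3.3. The role of the assumptions

Case (a) lists all graphs on which $\operatorname{conv}(X)=Q$ for every choice of $D$, slacks and passenger paths. Indeed, any other graph has a node $v$ with two entering arcs $e,e'$ whose tails are reachable from node 1, and we may take $e\in A^C$. Let $D=2$. Give slack 1 to the arcs entering $v$ other than $e$, and slack 0 to all remaining arcs. Let every arc be a passenger path. For $q=e'$ we get $f_q(P\setminus\{q\})=2$ and $f_q(P\setminus\{q,e\})=1$, so (A) fails.

The number two in (C2) and in case (b) cannot be replaced by three, even without slack. Take $D=1$, direct-ride arcs $(1,5),(3,4),(6,7)$, and connection arcs $(1,2),(2,3),(2,5),(4,5),(5,6)$. The passenger paths are

$$w_1=1\text{-}2\text{-}5\text{-}6,\qquad w_2=2\text{-}3\text{-}4\text{-}5\text{-}6,\qquad w_3=6\text{-}7,\qquad q=3\text{-}4 .$$

Consider the face of $\operatorname{conv}(X)$ with $z_q=1$ and $u_q=u_{w_3}=0$. Keeping both $w_1$ and $w_2$ delays node 4, and keeping either of them delays node 7. So $z_{w_1}+z_{w_2}+z_{w_3}\le1$ on this face. On the other hand, every cover cut for $q$ contains both $w_1$ and $w_2$, and every cover cut for $w_3$ contains at least one of them. Hence $Q$ contains the point with $z_q=1$, $u_q=u_{w_3}=0$, $u_{w_1}=u_{w_2}=1$ and $z_{w_1}=z_{w_2}=z_{w_3}=1/2$.

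The next section shows that (B) cannot be dropped either.

## 4. Cut separation

Assume (A) and (B), and let $(z,u)$ satisfy (1). The following procedure treats all passenger paths at once.

**Procedure S:**

1. Take the nodes and the direct-ride arcs of $H$, with length 0.
2. For each $w\in P$, add a separate copy of $\bar w$ with arcs of length 0. For each node $k$ of $\bar w$, add a *boarding* arc of length $x_w$ from $k$ to its copy, and an *alighting* arc of length 0 in the opposite direction.
3. Compute shortest paths from the set of roots.
4. For each $q$ with $M_{v_q}>0$, let $k$ be a node of $\bar q$ at minimum distance $\kappa_q$. If $u_q<M_{v_q}(z_q-\kappa_q)$, report $q$. Its cut has $\delta=M_{v_q}$, and $W$ consists of the passenger paths other than $q$ boarded on the shortest path to $k$.

Let $N=|K|+|A^R\cup A^C|+\sum_{w\in P}(|A_w|+1)$.

**PROPOSITION 5.** *Under (A) and (B), Procedure S finds, in $O(N\log N)$ operations, all $q$ for which a cover cut is violated. For each of them a most violated cut is obtained in $O(N)$ further operations.*

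*Proof.* We first show that the distance of a node $k$ of $H$ is $\pi_k$. A path to $k$ in the auxiliary graph traces a critical path covered by the passenger paths it boards, so its length is at least $\pi_k$.

Conversely, let $W$ cover a critical path to $k$. Then some auxiliary walk from a root to $k$ boards only members of $W$; choose one with the fewest boardings. Suppose that it boards $w$ twice. As $H$ is acyclic, the last node where it alights from $w$ does not precede, on $\bar w$, the first node where it boards $w$. Staying on the copy of $\bar w$ between these nodes saves a boarding, a contradiction. So the length is at most $x(W)$.

By (A), it remains to show that $\kappa_q=\min\{x(W):f_q(W)=M_{v_q}\}$. The set $W$ of Step 4 has $x(W)\le\kappa_q$, and $f_q(W)=M_{v_q}$ as in the proof of Proposition 4. Conversely, let $W\cup\{q\}$ cover a critical path to $v_q$, and let $k$ be the first node of this path that lies on $\bar q$. The part up to $k$ contains no arc of $\bar q$, so it is covered by $W$. Hence $x(W)\ge\pi_k\ge\kappa_q$.

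The values $M_k$ are computed in linear time, the auxiliary graph has size $O(N)$, and Step 3 is one run of Dijkstra's algorithm. ∎

By the equivalence of separation and optimization (Grötschel et al. 1981), any linear function can be optimized over $X$ in polynomial time under (A), (B) and one of (C1), (C2). In particular, DMP then needs no branching.

**PROPOSITION 6.** *Deciding whether a rational point satisfying (1) violates a cover cut is NP-complete. This holds even for a single delay $D=1$, slacks in $\{0,1\}$, and instances satisfying (A) and (C2).*

*Proof.* The pair $(q,W)$ is a certificate. We reduce from the problem of deciding whether a connected graph with edges $e_1,\dots,e_m$, $m\ge2$, has a vertex cover of size at most $t$ (Karp 1972).

Build a path $i_1,j_1,\dots,i_m,j_m,i_{m+1}$ without slack, where $i_1$ is the delayed node. The arcs $(i_h,j_h)$ are connections and the others are direct rides. Each vertex $w$ of the graph becomes a passenger path that traverses, in order, the arcs $(i_h,j_h)$ with $w\in e_h$. Between successive such indices $h<h'$, it uses the direct-ride arc if $h'=h+1$, and an additional connection arc $(j_h,i_{h'})$ of slack 1 otherwise. Add the passenger path $q=(j_m,i_{m+1})$.

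The critical graph is the original path, so (C2) holds. All delays are 0 or 1, so (A) holds. Moreover, $f_q(W)=1$ exactly when $W$ is a vertex cover. Set $z_q=1$ and $u_q=0$, and set $x_w=1/(t+1)$ and $u_w=1$ for $w\ne q$. A cut is violated if and only if some vertex cover $W$ has $|W|<t+1$. ∎

Apply this construction to a triangle with $t=1$. The point lies in $Q$. It is not in $\operatorname{conv}(X)$, because $\sum_{w\ne q}z_w\le1$ holds on the face $z_q=1$, $u_q=0$. Thus Proposition 4 fails without (B).

## 5. Several initial delays

Propositions 2 to 5 allow several initial delays, but (A) usually fails when different delays can reach the same passenger. We therefore combine cover cuts by the telescoping sum used in star and mixing inequalities (Atamtürk et al. 2000, Günlük and Pochet 2001).

Let $\theta_1>\dots>\theta_m>\theta_{m+1}=0$, and let $W_h\subseteq P\setminus\{q\}$ satisfy $f_q(W_h)\ge\theta_h$ for $h=1,\dots,m$. The corresponding *layered cut* is

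$$u_q\ge\sum_{h=1}^m(\theta_h-\theta_{h+1})\big(z_q-x(W_h)\big).\tag{5}$$

It is valid for every instance. At a point of $X$, each term $z_q-x(W_h)$ is either 1 or nonpositive. If none equals 1, the right-hand side is nonpositive. If $h$ is the first index with value 1, the right-hand side is at most $\theta_h\le u_q$.

The gain over (2) is unbounded. Let $m$ feeder nodes, with initial delays $1,1/2,\dots,1/m$, be joined to one node by connection arcs $w_1,\dots,w_m$, and let a direct-ride arc $q$ leave that node. There is no slack, and each arc is a passenger path. At $z_q=1$ and $z_{w_h}=h/m$, the cover cuts give only $u_q\ge1/m$. The layered cut with $\theta_h=1/h$ and $W_h=\{w_h\}$ gives $u_q\ge\frac1m\sum_{h=1}^m\frac1h$.

Let $X_q$ be the projection of $X$ on $(z,u_q)$. It is the relaxation given by all the constraints on $u_q$ together.

**PROPOSITION 7.** *Let the initial delays be arbitrary, and assume one of the following:*

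*(a) at most one path leads from any node to any other;*

*(b) paths with the same ends have the same total slack, and the passenger paths are as in Corollary 1(c).*

*Then, for each $q\in P$, the bounds on $z$ and $u_q$ and the layered cuts for $q$ describe $\operatorname{conv}(X_q)$.*

*Proof.* Let $(z,u_q)$ satisfy these inequalities. We apply Lemmas 1 and 2 to a different rooted graph, as allowed by Appendix A. Take the subgraph induced by the nodes from which $v_q$ can be reached, and reverse its arcs. Let $v_q$ be its only root, and regard the connection arcs of $q$ as direct-ride arcs. Each $w\ne q$ meets the subgraph in a possibly empty initial segment, whose reversal serves as $\bar w$. Condition (C1) holds in case (a) because paths are unique, and in case (b) because $k=j$.

We can thus take $\Omega_k=[0,y_k)$. Choose $J_w\supseteq I_w$ of length $x_w$ for $w\ne q$, and let $J_q=[0,x_q)$. Define $(z^\rho,u_q^\rho)\in X_q$ and the average $(z,\bar u_q)$ as in Proposition 4.

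All paths $p$ from a node $k$ to $v_q$ have the same value $\delta_p$, which we call $\delta(k)$. Let $\theta_1>\dots>\theta_m$ be the distinct positive values of $\delta(k)$, and let $\eta_h=\max\{y_k:\delta(k)\ge\theta_h\}$. If $u_q^\rho\ge\theta_h$, then $\rho\ge x_q$, and $S_\rho$ covers a path to $v_q$ from some $k$ with $\delta(k)\ge\theta_h$. Lemma 2 then gives $\rho<y_k\le\eta_h$. Since $u_q^\rho\in\{0,\theta_1,\dots,\theta_m\}$,

$$\bar u_q\le\sum_{h=1}^m(\theta_h-\theta_{h+1})\max\{0,\eta_h-x_q\}.$$

If no term is positive, then $\bar u_q=0\le u_q$. Otherwise, as $\eta_h$ is nondecreasing in $h$, the positive terms are those with $h\ge h_0$ for some $h_0$. For each of them, $\eta_h=1-x(W_h)$ for a set $W_h$ with $f_q(W_h)\ge\theta_h$. The bound is therefore the right-hand side of the layered cut with levels $\theta_{h_0},\dots,\theta_m$. Hence $\bar u_q\le u_q$. ∎

Proposition 7 does not account for facets that link several $u$ variables. On out-forests we obtain the whole hull by adding variables, following the standard passage from dynamic programs to polyhedra (Martin et al. 1990).

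Suppose that at most one arc enters each node. Write $h\preceq k$ if there is a path from $h$ to $k$. For such a pair, let $\Delta_{hk}$ be the maximum of 0 and of the values $\delta_p$ over the final segments $p$ of that path. Consider the system

$$
\begin{aligned}
&\textstyle\sum_{h\preceq k}\lambda_{hk}=1,\quad\lambda\ge0&&\forall k\in K\\
&\lambda_{hj}=\lambda_{hi}&&\forall(i,j)\in A^R,\ h\preceq i\\
&\lambda_{hj}\le\lambda_{hi}&&\forall(i,j)\in A^C,\ h\preceq i\\
&0\le\mu_{hq}\le\lambda_{hv_q}&&\forall q\in P,\ h\preceq a_q\\
&\textstyle z_q=\sum_{h\preceq a_q}\mu_{hq},\quad u_q\ge\sum_{h\preceq a_q}\Delta_{hv_q}\mu_{hq}&&\forall q\in P.
\end{aligned}\tag{6}
$$

It has $O(|K|(|K|+|P|))$ variables and constraints.

**PROPOSITION 8.** *If at most one arc enters each node, then the projection of (6) on $(z,u)$ is $\operatorname{conv}(X)$, for arbitrary initial delays, slacks and passenger paths.*

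The proof is in Appendix B.

## 6. Conclusions

The cover cuts of Dal Sasso et al. (2019) were known to define facets of one-constraint relaxations. We have characterized those that define facets of the whole model, and strengthened the others into facets, on every instance. Under (A), (B) and one of (C1), (C2), in particular for a single delay on an out-tree, they and the bounds give the entire convex hull, and they can be separated by shortest paths. None of the three assumptions can be omitted.

For several delays on out-forests, our description of the whole hull uses additional variables, and we have not determined its projection explicitly. We have also not tested the new cuts or Procedure S computationally. Both questions are left for further research.

## Appendix A: Proofs of technical lemmas

The proofs use only the following properties. The graph $H$ is acyclic, and each node can be reached from a root. Its arcs are divided into direct-ride and connection arcs. The spans are paths of $H$ that together contain all its connection arcs. "Critical" just means starting at a root.

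A path with one node has cost 0. Appending a direct-ride arc does not change the cost, and appending a piece of $\bar w$ raises it by at most $x_w$. A cover of a path also covers its initial segments. Consequently:

- (P1) $y_k=1$ at every root, and $y_i\le y_j$ for every direct-ride arc $(i,j)$;
- (P2) $y_i-y_l\le x_w$ if $i$ precedes $l$ on $\bar w$;
- (P3) $y_i\ge y_k$ if $i$ lies on a cheapest critical path ending at $k$.

*Proof of Lemma 1 under (C1).* Let $\Omega_k=[0,y_k)$. Property (i) follows from (P1), and (iii) is immediate.

If no connection arc $(i,j)$ of $\bar w$ has $y_i>y_j$, then $I_w=\emptyset$. Otherwise let $(i,j)$ be the first such arc. For each later connection arc $(k,l)$ of $\bar w$, (C1) and (P3) give $y_k\le\max\{y_i,y_j\}=y_i$. By (P2), both $y_j$ and $y_l$ are at least $y_i-x_w$. Hence $I_w\subseteq[y_i-x_w,y_i)$, which proves (ii). ∎

*Proof of Lemma 1 under (C2).* Let $n_k\in\{1,2\}$ be the number of critical paths ending at $k$. It is the sum of $n_i$ over the arcs $(i,k)$ of $H$, plus one if $k$ is a root. Call a node a *merge* if it has two entering arcs in $H$, or if it is a root with an entering arc in $H$.

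A merge has $n=2$, and all nodes that precede it have $n=1$. Any other node $k$ is either a root with no entering arc, or a non-root with exactly one entering arc $(i,k)$. In the latter case $n_k=n_i$ and $y_k\le y_i$, with equality on a direct-ride arc. Following entering arcs backwards from a node $k$ with $n_k=2$, we therefore reach a unique merge $m(k)$, possibly $k$ itself, and $y_k\le y_{m(k)}$.

For a merge $m$, let $\alpha\le\beta=y_m$ be the values of $\max\{0,1-\operatorname{cost}(p)\}$ on the two critical paths $p$ ending at $m$. For $0\le t\le\beta$, define

$$\Omega^m(t)=\begin{cases}[0,t)&\text{if }t\le\alpha,\\ [0,\beta)\setminus[\alpha,\alpha+\beta-t)&\text{if }t\ge\alpha.\end{cases}$$

This set has length $t$ and increases with $t$, and $\Omega^m(\beta)=[0,\beta)$. Put $\Omega_k=[0,y_k)$ if $n_k=1$, and $\Omega_k=\Omega^{m(k)}(y_k)$ if $n_k=2$. In particular, $\Omega_m=[0,y_m)$ at every merge.

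A root is a merge or has $n=1$, so its set is $[0,1)$. Let $(i,j)$ be a direct-ride arc. If $n_i=1$, both $\Omega_i$ and $\Omega_j$ are initial intervals, and (P1) applies. If $n_i=2$, then $m(i)=m(j)$ and $y_i=y_j$. This proves (i).

Now let $\bar w$ run from $a$ to $b$. Suppose first that it contains no merge other than possibly $a$. Then the sets decrease along $\bar w$, so $U_w=\Omega_a$ and $I_w\subseteq\Omega_a\setminus\Omega_b$. These two sets have lengths $y_a$ and $y_a-y_b\le x_w$, which gives (iii) and (ii).

Otherwise $\bar w$ contains exactly one merge $m$, and $m\ne a$. The sets decrease along the nodes before $m$, and again from $m$ on. Thus $U_w\subseteq[0,y_a)\cup[0,y_m)$, which gives (iii).

For (ii), let $p$ be the unique critical path to $a$, continued along $\bar w$ to $m$, and let $t=\max\{0,1-\operatorname{cost}(p)\}\in\{\alpha,\beta\}$. Since $\operatorname{cost}(p)\le\pi_a+x_w$, we have $y_a-t\le x_w$. Every node $k$ of $\bar w$ from $a$ to $m$ lies on $p$, so $y_k\ge t$ and $\Omega_k\supseteq[0,t)$. Therefore

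$$I_w\subseteq[t,y_a)\cup\big([0,\beta)\setminus\Omega^m(y_b)\big).$$

By (P2), both $y_a-y_b$ and $\beta-y_b$ are at most $x_w$. There are three cases.

- If $t=\beta$, then $|I_w|\le(y_a-\beta)+(\beta-y_b)\le x_w$.
- If $t=\alpha\le y_b$, the two sets are $[\alpha,y_a)$ and $[\alpha,\alpha+\beta-y_b)$. They have the same left end, so $|I_w|\le\max\{y_a-t,\beta-y_b\}\le x_w$.
- If $t=\alpha>y_b$, both sets lie in $[y_b,\max\{y_a,\beta\})$, which has length at most $x_w$. ∎

*Proof of Lemma 2.* We follow the path from its root, where the set is $[0,1)$. Suppose that $\rho\in\Omega_i$ and that $(i,j)$ is the next arc. If it is a direct-ride arc, then $\rho\in\Omega_j$ by (i). Otherwise it lies on $\bar w$ for some $w\in S_\rho$. Then $\rho\notin I_w\supseteq\Omega_i\setminus\Omega_j$, so again $\rho\in\Omega_j$. ∎

## Appendix B: Proof of Proposition 8

Let $(z,u)\in X$ and $S=\{w:z_w=1\}$. Let $h(k)$ be the first node of the longest path that ends at $k$ and is covered by $S$. For an arc $(i,j)$, we have $h(j)=h(i)$, unless it is an uncovered connection arc, in which case $h(j)=j$. Also $d_k(S)=\Delta_{h(k)k}$, and $h(v_q)\preceq a_q$ for $q\in S$. Put $\lambda_{hk}=1$ if $h=h(k)$ and $\lambda_{hk}=0$ otherwise, and put $\mu_{hq}=z_q\lambda_{hv_q}$. This solves (6), so the projection contains $\operatorname{conv}(X)$.

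Conversely, take a solution of (6). We assign random labels $h(k)\preceq k$ in topological order. A node with no entering arc gets $h(k)=k$. For an arc $(i,j)$ with $h(i)=h$, set $h(j)=h$ with probability $\lambda_{hj}/\lambda_{hi}$. Otherwise set $h(j)=j$ and call the arc *dropped*. By induction, $h(k)=h$ has probability $\lambda_{hk}$, so the denominators used are positive. Direct-ride arcs are never dropped.

Next build a random set $S$. If $h(v_q)=h\preceq a_q$, put $q$ in $S$ with probability $\mu_{hq}/\lambda_{hv_q}$. In all other cases leave $q$ out. Then $q\in S$ has probability $z_q$, and no member of $S$ contains a dropped arc.

The arc entering $h(v_q)$, if there is one, is dropped, so it is a connection arc not covered by $S$. Hence $d_{v_q}(S)\le\Delta_{h(v_q)v_q}$. Take the incidence vector of $S$ together with the smallest feasible $u$. The expectation of this random point of $X$ is a point $(z,\bar u)$ with

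$$\bar u_q\le\sum_{h\preceq a_q}\Delta_{hv_q}\mu_{hq}\le u_q\qquad\forall q\in P.$$

Thus $(z,u)\in\operatorname{conv}(X)$. ∎

## References

Atamtürk, A., G.L. Nemhauser, M.W.P. Savelsbergh. 2000. The mixed vertex packing problem. *Mathematical Programming* **89** 35–53.

Balas, E., S.M. Ng. 1989. On the set covering polytope: I. All the facets with coefficients in {0,1,2}. *Mathematical Programming* **43** 57–69.

Bertsimas, D., C. Teo, R. Vohra. 1999. On dependent randomized rounding algorithms. *Operations Research Letters* **24**(3) 105–114.

Dal Sasso, V., L. De Giovanni, M. Labbé. 2019. Strengthened formulations and valid inequalities for single delay management in public transportation. *Transportation Science* **53**(5) 1271–1286.

De Giovanni, L., G. Heilporn, M. Labbé. 2014. A polyhedral study for delay management in public transportation. *Procedia - Social and Behavioral Sciences* **108** 15–25.

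Gatto, M., B. Glaus, R. Jacob, L. Peeters, P. Widmayer. 2004. Railway delay management: Exploring its algorithmic complexity. *Lecture Notes in Computer Science* **3111** 199–211.

Gatto, M., R. Jacob, L. Peeters, A. Schöbel. 2005. The computational complexity of delay management. *Lecture Notes in Computer Science* **3787** 227–238.

Grötschel, M., L. Lovász, A. Schrijver. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1**(2) 169–197.

Günlük, O., Y. Pochet. 2001. Mixing mixed-integer inequalities. *Mathematical Programming* **90** 429–457.

Heilporn, G., L. De Giovanni, M. Labbé. 2008. Optimization models for the single delay management problem in public transportation. *European Journal of Operational Research* **189**(3) 762–774.

Karp, R.M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, New York, 85–103.

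Marchand, H., L.A. Wolsey. 1999. The 0-1 knapsack problem with a single continuous variable. *Mathematical Programming* **85** 15–33.

Martin, R.K., R.L. Rardin, B.A. Campbell. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* **38**(1) 127–138.

Padberg, M.W. 1975. A note on zero-one programming. *Operations Research* **23**(4) 833–837.

Schöbel, A. 2001. A model for the delay management problem based on mixed-integer-programming. *Electronic Notes in Theoretical Computer Science* **50**(1).

Schöbel, A. 2007. Integer programming approaches for solving the delay management problem. *Lecture Notes in Computer Science* **4359** 145–170.
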